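# A Dichotomy for Safe Reduction of Examples in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Deleting a literal from a learning example is safe if no theory allowed by the language bias notices the change. For Horn theories of bounded treewidth, local consistency detects safe deletions in polynomial time. We ask which biases admit an exact polynomial-time test, and answer the question for every bias given by a minor-closed class of Gaifman graphs. Unless P = NP, safe equivalence of non-recursive examples is decidable in polynomial time *if and only if* the closure of the class under clique-sums is generated by finitely many graphs. For every other proper class, it is coNP-hard to decide whether even one given literal can be deleted. Bounded treewidth is not sufficient for tractability. All biases of treewidth at most 3 are tractable, but at treewidth 4 there are infinitely many inequivalent tractable biases and also a coNP-complete one.

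**Keywords** Relational learning · Safe reduction · Graph minors · Complexity dichotomy

## 1 Introduction

A relational learner sees only those aspects of an example that its hypotheses can express. Kuželka, Szabóová and Železný [8] turned this observation into a preprocessing method. They call two examples *safely equivalent* if the same theories from the hypothesis language entail them, and they shorten examples while preserving this equivalence.

Their method rests on two properties of Horn clauses of treewidth at most $k$. First, the $k$-consistency algorithm can certify in polynomial time that no such clause separates two examples. Second, these clauses are closed under resolution, so a theory separates no more than a single clause does. They also point out that acyclic clauses lack the second property. It is natural to ask how special treewidth is here. For which structural biases can safe equivalence be decided in polynomial time?

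The known results suggest that bounded treewidth should be the answer. Existential pebble games decide efficiently whether every conjunctive query of treewidth $k$ that holds in one structure holds in another [3,5,7]. For bounded arity, the treewidth of cores governs both the power of $k$-consistency [1] and the complexity of coverage testing [6]. The closest general result concerns *counting* homomorphisms. Seppelt [14] showed that, for every minor-closed class of bounded treewidth, one can decide in randomized polynomial time whether two graphs receive equally many homomorphisms from each member. Clique-sums are studied in the counting setting in [11], and finite generation of Horn fragments under resolution is studied in [16]. We know of no earlier complexity classification for safe equivalence.

Our main contribution is such a classification for all minor-closed biases, and the criterion turns out to be different. Unless P = NP, the problem is tractable exactly when the closure of the bias under clique-sums is *finitely generated*. In logical terms, it must be possible to bound the number of variables per clause without changing which examples the theories can separate. For prisms, which have treewidth 4, safe equivalence is coNP-complete, although the counting problem falls under Seppelt's algorithm. Along the way we determine all minor-closed biases for which single clauses separate as much as theories do, which completes the answer to a question raised in Section 6 of [8] for such biases.

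Section 2 fixes terminology. Section 3 relates theories to clique-sums. Sections 4 and 5 give the algorithm and the lower bound, Section 6 examines small treewidth, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries: Clauses, Minors, Dualities

### 2.1 Biases and Safe Equivalence

All clauses are function-free Horn clauses, viewed as sets of literals. They may contain constants and need not have a head. We write $C\preceq_\theta A$ if $C\theta\subseteq A$ for some substitution $\theta$. An *example* is a clause in which no predicate symbol occurs in both the head and the body. The Gaifman graph $\Gamma(C)$ has vertex set $vars(C)$, and two variables are adjacent when they share a literal. Graphs are finite and simple, and cliques may be empty.

**Definition 1 (Bias)** A *bias* is a minor-closed class $\mathcal G$ of graphs containing the one-vertex graph. It is *proper* if it omits some graph. The set of clauses $C$ with $\Gamma(C)\in\mathcal G$ is denoted by $X(\mathcal G)$.

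**Definition 2 (x-equivalence, safe equivalence [8])** We write $A\preceq_{\mathcal G}B$ if $C\preceq_\theta A$ implies $C\preceq_\theta B$ for all $C\in X(\mathcal G)$. We write $A\approx_{\mathcal G}B$ if this holds in both directions. Examples $A,B$ are *safely equivalent w.r.t.* $\mathcal G$ if $(\mathcal H\models A)\Leftrightarrow(\mathcal H\models B)$ for every theory $\mathcal H\subseteq X(\mathcal G)$. The problem of deciding this, given $A$ and $B$, is $\mathrm{SafeEq}(\mathcal G)$.

As in [8], theories may be recursive and may use predicate symbols absent from the examples.

### 2.2 Clique-Sums

The union $G_1\cup G_2$ is a *clique-sum* if $V(G_1)\cap V(G_2)$ is a clique in both graphs. A *sum* of graphs from a class is a graph built from members of the class by repeated clique-sums.

**Definition 3 (Closure)** The *closure* $\mathcal G^*$ consists of all subgraphs of sums of graphs from $\mathcal G$. A bias $\mathcal C$ is *closed* if $\mathcal C=\mathcal C^*$. It is *finitely generated* if $\mathcal C=\mathcal S^*$ for a bias $\mathcal S$ with finitely many members up to isomorphism.

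Every clique of a sum lies in one summand. Deleting a vertex or contracting an edge turns a sum of graphs from $\mathcal G$ into another such sum. Hence $\mathcal G^*$ is a closed bias, it contains the same complete graphs as $\mathcal G$, and each of its members is a spanning subgraph of a sum. For a proper bias, $\omega$ denotes the size of its largest complete graph.

### 2.3 Results from Graph Theory

A *coloured graph* has vertex colours from a finite set, with different colours on adjacent vertices. We write $F\to D$ if there is a colour-preserving homomorphism. We use three published results.

**Fact 1 (Robertson and Seymour [13])** Every bias is defined by finitely many excluded minors and is recognizable in polynomial time. A bias of unbounded treewidth contains all planar graphs.

**Fact 2 (Courcelle [2])** Fix a monadic second-order graph property and a number $s$. Consider graphs with a tuple of $s$ distinct vertices, and let $PQ$ denote gluing along the tuples. Call $P,P'$ equivalent if, for every $Q$, both or neither of $PQ$ and $P'Q$ have the property. This equivalence has finitely many classes.

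**Fact 3 (Restricted dualities [10], [9, Theorem 1.8])** Fix a proper bias $\mathcal C$, a finite set of colours and a finite set $\mathcal F$ of connected coloured graphs. There is a coloured graph $D$, a *dual* of $\mathcal F$, with the following property. For every coloured $F\in\mathcal C$, we have $F\to D$ if and only if no member of $\mathcal F$ maps to $F$.

The theorem in [9] yields a relational structure $U$, with colours as unary relations. To obtain $D$, take the pairs $(u,c)$ such that $u$ has colour $c$ in $U$. Join two pairs if their colours differ and $U$ has arcs both ways between their elements.

## 3 Theories and Clique-Sums

Resolution glues two clauses along the variables of a literal, and these variables form a clique. The next proposition says that this accounts for all the additional power of theories. Its "if" part extends the argument given for treewidth in [8].

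**Proposition 1** *Two examples $A,B$ are safely equivalent w.r.t. $\mathcal G$ if and only if $A\approx_{\mathcal G^*}B$.*

**Proposition 2** *Let $\mathcal G,\mathcal G'$ be biases. The relation $\approx_{\mathcal G}$ implies $\approx_{\mathcal G'}$ on examples if and only if every connected graph of $\mathcal G'$ belongs to $\mathcal G$.*

Thus x-equivalence implies safe equivalence precisely when $\mathcal G$ contains every connected graph of $\mathcal G^*$. Moreover, two biases have the same safe equivalence precisely when they have the same closure. In particular, $\mathcal G^*$ is finitely generated if and only if, for some $k$, restricting theories to clauses with at most $k$ variables leaves safe equivalence unchanged.

Minors arise here on their own. Represent a graph by a headless clause with a separate predicate for each vertex and each edge. Resolving with the unit clauses $e(x,y)$, $e(x,x)$ and $v(x)$ deletes an edge, contracts it, and deletes an isolated vertex, respectively. So every class of Gaifman graphs that admits these unit clauses and defines a resolution-closed language is minor-closed.

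## 4 An Exact Test for Finitely Generated Biases

Let $\mathcal C$ be a proper closed bias and let $\mathcal S\subseteq\mathcal C$. The following test modifies $k$-consistency so that partial solutions are extended over graphs from $\mathcal S$. If $B$ has no terms, we put a dummy element in $terms(B)$.

A *position* is a map $p:U\to terms(B)$ with $U\subseteq vars(A)$ and $|U|\le\omega$. A *move* is a pair $(H,f)$, where $H\in\mathcal S$ and $f:V(H)\to vars(A)$ takes different values on adjacent vertices. Given a set $W$ of positions, a *$W$-answer* to the move is a map $g:V(H)\to terms(B)$ such that $g\circ(f|_K)^{-1}\in W$ for every clique $K$ of $H$.

**$\mathcal S$-consistency algorithm:**

1. Given $A$ and $B$, let $W$ contain each position $p$ such that $\ell p\in B$ for all negative literals $\ell\in A$ with $vars(\ell)\subseteq dom(p)$.
2. Remove $p$ from $W$ if there are a move $(H,f)$ and a clique $K$ of $H$ with $f(K)=dom(p)$ such that no $W$-answer agrees with $p\circ f$ on $K$.
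3. Repeat step 2 as long as it applies.
4. Return *false* if the empty position is not in $W$.
5. Return *false* if $A$ has a head $h$ with at most $\omega$ variables and no $p\in W$ with domain $vars(h)$ satisfies $hp\in B$. Otherwise return *true*.

**Proposition 3** *If $\mathcal C=\mathcal S^*$ for a finite bias $\mathcal S$, then the algorithm decides $A\preceq_{\mathcal C}B$ in polynomial time.*

With this test, the literal elimination algorithm of [8] returns, in polynomial time, a safely equivalent subclause from which no further literal can be safely deleted.

*Example 1* Let $\mathcal S$ consist of the minors of the octahedron. Its closure contains $K_4$ and a graph of treewidth 4, but not $K_5$. Its safe equivalence is therefore tractable and lies strictly between those of treewidth 3 and treewidth 4.

## 5 Hardness for All Other Biases

Fix a proper closed bias $\mathcal C$. We first find in $\mathcal C$ long graphs to which no edge can be added within a designated part. The use of edge-maximal graphs without clique separators goes back to Wagner [17]; see also [4].

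**Definition 4 (Saturated set)** A graph is *prime* if deleting any clique leaves a non-empty connected graph. A set $Z\subseteq V(G)$ is *saturated* in $G\in\mathcal C$ if $G[Z]$ is prime and $G+uv\notin\mathcal C$ for all distinct non-adjacent $u,v\in Z$.

**Definition 5 (Strip)** Let $P$ be a graph with a right tuple, $Q$ a graph with a left tuple, and $M$ a graph with a left tuple $(l_1,\dots,l_s)$ and a right tuple $(r_1,\dots,r_s)$. Each tuple has $s$ distinct vertices. Form $G_n=PM^nQ$ by identifying each right tuple with the following left tuple. Let $O\subseteq V(P)$ avoid the tuple of $P$, and put $Z_n=V(G_n)\setminus O$. These data form a *strip* if:

- (S1) for all $n\ge1$, the graph $G_n$ is connected, belongs to $\mathcal C$, and has $Z_n$ as a saturated set;
- (S2) $V(M)$ is partitioned into connected sets $T_1,\dots,T_s$, the *strands*, with $l_k,r_k\in T_k$, and $T_k=\{l_k\}$ whenever $l_k=r_k$;
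- (S3) $M$ has a vertex $z$ in neither tuple.

**Proposition 4** *Every proper closed bias that is not finitely generated has a strip.*

A hypothesis can write a truth assignment along a strip, one bit on each copy of $z$. We build an example into which such a hypothesis maps only if the assignment violates a given formula. The difficulty is that *every* hypothesis must be handled, including those in which many strips overlap. Saturation forces two strips to overlap in at most a clique, so each can be checked separately. Fact 3 can recognize a fixed graph, but gives no polynomial size bound for a growing one. We therefore apply it only to contractions of the strip that have constant size.

**Proposition 5** *If a proper closed bias $\mathcal C$ has a strip, then deciding $E\approx_{\mathcal C}E\setminus\{\ell\}$, for an example $E$ and a literal $\ell\in E$, is coNP-hard. This holds for constant-free examples over a fixed vocabulary of arity at most two.*

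For the class of all graphs, Proposition 1 identifies safe equivalence with θ-equivalence. That problem is in NP, and it is NP-hard because a graph $G$ is 3-colourable exactly when the disjoint union of $G$ and $K_3$ is homomorphically equivalent to $K_3$. Together with Propositions 1, 3, 4 and 5, this gives the main result.

**Theorem 1** *Let $\mathcal G$ be a bias.*

1. *If $\mathcal G^*$ is finitely generated, then $\mathrm{SafeEq}(\mathcal G)$ is in P.*
2. *If $\mathcal G$ is the class of all graphs, then $\mathrm{SafeEq}(\mathcal G)$ is NP-complete.*
3. *In every other case $\mathrm{SafeEq}(\mathcal G)$ is coNP-hard, even for examples that differ in one literal.*

## 6 Biases of Small Treewidth

For $t\le3$, every graph of treewidth $t$ has a $K_{t+1}$ minor. Hence the closure of a bias of maximum treewidth $t\le 3$ is the class of all graphs of treewidth at most $t$, and the bias is tractable. This changes at treewidth 4. A *prism* consists of two cycles $u_1\dots u_n$ and $v_1\dots v_n$ and the rungs $u_iv_i$.

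**Proposition 6** *The bias $\mathcal P$ of minors of prisms has treewidth at most 4, its closure is not finitely generated, and $\mathrm{SafeEq}(\mathcal P)$ is coNP-complete.*

So coNP-hardness is the strongest conclusion available in part 3 of Theorem 1. Also, $\mathcal P^*$ is the union of the closures obtained by bounding the number of vertices in $\mathcal P$. These closures form an infinite chain, which by Propositions 1 and 2 gives infinitely many distinct tractable safe equivalences between treewidth 3 and treewidth 4.

## 7 Conclusions

Unless P = NP, a minor-closed bias has an exact polynomial-time test for safe equivalence precisely when its theories can be restricted to boundedly many variables per clause without losing separating power. Treewidth $k$ is the special case generated by $K_{k+1}$. For the hard biases of bounded treewidth, $k$-consistency remains a sound test, but every sound polynomial-time test misses some safe deletions unless P = NP. We have not determined the exact complexity of each hard bias, nor treated recursive examples.

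## A Propositions and Proofs

### A.1 Theories

*Proof of Proposition 1.* Suppose $A\approx_{\mathcal G^*}B$. A most general unifier of two literals only identifies variables of those literals or replaces them by constants, up to renaming. In the Gaifman graph of each parent clause, it therefore contracts edges and deletes vertices. The graph of the resolvent is a subgraph of a clique-sum of the two resulting graphs. So $X(\mathcal G^*)$ is closed under binary resolution.

Let $\mathcal H\subseteq X(\mathcal G)$ entail $A$. By the subsumption theorem [12], a non-tautological Horn clause entailed by a Horn theory is θ-subsumed by a clause derivable from it by SLD-resolution. For $A$, this clause lies in $X(\mathcal G^*)$ and so also subsumes $B$. Thus $\mathcal H\models B$. The other implication is symmetric.

For the converse, we claim that each $C\in X(\mathcal G^*)$ has a finite theory $\mathcal H_C\subseteq X(\mathcal G)$ such that $\mathcal H_C\models C$ and every model of $C$ expands, by fresh predicates, to a model of $\mathcal H_C$. We use induction on the number of summands of a sum containing $\Gamma(C)$. For one summand, take $\{C\}$.

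For a clique-sum $G_1\cup G_2$, split $C$ into $C_1\cup C_2$ with $vars(C_i)\subseteq V(G_i)$. By symmetry, assume that the head, if any, is in $C_1$. Let $\bar x$ list the variables shared by $C_1$ and $C_2$, and let $q$ be fresh. The Horn clauses $C_1\vee\neg q(\bar x)$ and $C_2\vee q(\bar x)$ have Gaifman graphs contained in $G_1$ and $G_2$, and they entail $C$. A model of $C$ satisfies both if $q$ holds on exactly those tuples that extend to an assignment falsifying $C_2$. Applying induction to the two clauses proves the claim.

Now let $C\in X(\mathcal G^*)$ subsume $A$ but not $B$. Then $\mathcal H_C\models A$. Since $A$ is an example, the head predicate $p$ of $C$, if there is one, does not occur in the body of $C$. Take a non-empty domain containing $terms(B)$ and the constants of $C$, with constants denoting themselves. Make every $p$-atom true except the head of $B$. Make any other atom true exactly when it is in the body of $B$.

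The identity assignment falsifies $B$. An assignment falsifying $C$ would map $C$ into $B$, so this is a model of $C$. Its expansion shows $\mathcal H_C\not\models B$. ∎

*Proof of Proposition 2.* A clause subsumes $B$ exactly when each of its ground literals and each of its connected parts does. This gives the "if" direction.

Conversely, let $G\in\mathcal G'\setminus\mathcal G$ be connected, and colour each vertex by itself. Let $D$ be a dual of $\{G\}$ for the proper bias consisting of $\mathcal G$ and the minors of $G$. Then $G\not\to D$. Every coloured $F\in\mathcal G$ maps to $D$, because a colour-preserving homomorphism $G\to F$ would be injective.

Write $[F]$ for the headless clause listing the edges of $F$, in both directions, and its colours. Suppose a clause from $X(\mathcal G)$ maps into the disjoint union $[G]\cup[D]$. The variables sent to $G$, with their edge literals, form a coloured graph in $\mathcal G$, so they can be redirected to $D$. Thus $[G]\cup[D]\approx_{\mathcal G}[D]$. But $[G]\in X(\mathcal G')$ separates these two examples. ∎

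### A.2 The Algorithm

A *witness* is a pair $(C,\theta)$ with $C\in X(\mathcal C)$, $C\theta\subseteq A$ and $C\not\preceq_\theta B$. It is *minimal* if $C$ has as few variables as possible.

**Lemma 1** *(a) If step 4 or 5 returns false after any sequence of removals, then a witness exists.*

*(b) Let $(C,\theta)$ be a minimal witness, and let $G\in\mathcal C$ be a graph on $vars(C)$ containing $\Gamma(C)$. Then $\theta$ maps variables to variables and is injective on each clique of $G$. If $G$ is a sum of graphs from $\mathcal S$, the algorithm returns false.*

*Proof* (a) For each position $p\notin W$, with domain $U$, we construct a headless clause $C_p$ with three properties:

- $\Gamma(C_p)$ is contained in a graph $G_p\in\mathcal C$ in which $U$ is a clique;
- some substitution fixing $U$ maps $C_p$ into $A$;
- no substitution extending $p$ maps $C_p$ into $B$.

If step 1 excludes $p$ because of $\ell$, take $C_p=\{\ell\}$ and the complete graph on $U$.

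Suppose $p$ is removed because of $(H,f)$ and $K$. Name the vertices of $H$ so that $K=U$ and $f$ fixes $U$. For every clique $K'$ of $H$ and every previously excluded position $p'$ with domain $f(K')$, attach a fresh copy of $G_{p'}$ and $C_{p'}$ by identifying $f(u)$ with $u\in K'$. Let $G_p$ be the resulting graph and $C_p$ the union of the attached clauses. Then $G_p\in\mathcal C$, and $f$ extends to a substitution mapping $C_p$ into $A$. A substitution into $B$ extending $p$ would give a $W$-answer agreeing with $p$ on $K$, and there is none.

If step 4 returns false, $C_\emptyset$ gives a witness. If step 5 does, take $h$ together with the clauses $C_p$ for all $p\notin W$ with domain $vars(h)$, glued along $vars(h)$.

(b) Suppose $x\theta$ is a constant, or $x\theta=y\theta$ for an edge $xy$ of $G$. Substitute that constant, or $y$, for $x$. The new clause has a minor of $G$ as its Gaifman graph, subsumes $A$, and does not subsume $B$. This contradicts minimality.

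Now let $G$ be a sum of graphs from $\mathcal S$, and suppose the algorithm returns true with final set $W$. We claim that, for every clique $K$ of $G$ and every $p\in W$ with domain $K\theta$, the map $x\mapsto x\theta p$ on $K$ extends to a map $g$ on $V(G)$ that induces a position in $W$ on every clique. For one summand, this holds because step 2 no longer applies. For a clique-sum, extend inductively over the side containing $K$, and then from the common clique over the other side.

If $C$ has a head, start with its variables and a position supplied by step 5. Otherwise start with the empty position. By step 1, the resulting $g$ also maps every negative literal of $C$ into $B$. Hence $C\preceq_\theta B$, a contradiction. ∎

*Proof of Proposition 3.* Correctness follows from Lemma 1, since every graph of $\mathcal C$ is a spanning subgraph of a sum of graphs from $\mathcal S$. For fixed $\mathcal S$, there are polynomially many positions, moves and candidate answers. ∎

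### A.3 Finding a Strip

*Proof of Proposition 4.* We distinguish two cases.

*Case 1: $\mathcal C$ has unbounded treewidth.* Then it contains all planar graphs. Draw $K_{\omega+1}$ with straight edges in general position. Replace each crossing by a small facial 4-cycle through four new vertices on the crossing edges. This gives a connected plane graph with disjoint induced 4-cycles $C_1,\dots,C_r$.

To *cross* a cycle $axby$ is to add $ab$ and $xy$. To *fill* it is to add an $x$–$y$ path with at least one inner vertex, where all inner vertices are new and adjacent to $a$ and $b$. Filling all cycles gives a planar graph. Crossing all of them gives a $K_{\omega+1}$ minor.

Let $j<r$ be largest such that crossing $C_1,\dots,C_j$ and filling the rest always gives a member of $\mathcal C$. By maximality, we can cross $C_1,\dots,C_j$ and fill $C_{j+2},\dots,C_r$ to obtain a graph $P$ with two properties. Every filling of $C_{j+1}=axby$ in $P$ lies in $\mathcal C$, and $P+ab+xy\notin\mathcal C$.

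Give $P$ the tuple $(a,b,x,y)$, and let $O$ be its other vertices. Let $M$ consist of a path $x'zx''$, two non-adjacent vertices $a,b$ joined to the whole path, and an isolated vertex $y$. Its tuples are $(a,b,x',y)$ and $(a,b,x'',y)$. Let $Q$ have only its four tuple vertices, with one edge joining the last two. Then (S2) and (S3) hold, and $G_n$ is a filling of $P$.

The graph $G_n[Z_n]$ is a path on at least four vertices, all joined to $a$ and $b$. A clique misses $a$ or $b$ and contains at most two path vertices, so this graph is prime. Adding $ab$ to $G_n$ gives $P+ab+xy$ as a minor. So does adding a chord of the path, since the shortened path supplies $xy$ and a skipped vertex supplies $ab$. Thus (S1) holds.

*Case 2: $\mathcal C$ has treewidth at most $w$.* Call $G$ saturated if $V(G)$ is saturated in it. An edge-maximal member of $\mathcal C$ is complete, saturated, or a clique-sum of two smaller members. Since $\mathcal C$ is not finitely generated, there are arbitrarily large saturated graphs.

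A *separation* is a pair $(L,R)$ of sets covering $V(G)$, with no edge between $L\setminus R$ and $R\setminus L$. Its order is $|L\cap R|$. Put $(L,R)\le(L',R')$ if $L\subseteq L'$ and $R\supseteq R'$. Large graphs of treewidth at most $w$ have long chains of separations of order at most $w+1$. To see this, descend a rooted binary tree decomposition, always entering the subtree that covers more vertices. If the current subtree covers $N$ vertices, the next covers at least $(N-w-1)/2$.

Let $s$ be least such that saturated graphs have arbitrarily long chains of separations of order at most $s$. Take a long chain of this kind that is maximal under inclusion. Only boundedly many of its members have order below $s$. So it contains a long run of consecutive members $(L_i,R_i)$ of order exactly $s$, along which $L_i$ strictly increases.

Consecutive separators in this run are joined by $s$ disjoint paths in $G[R_i\cap L_{i+1}]$. Otherwise Menger's theorem would give a separation of smaller order between them, contrary to maximality. Concatenate these paths, and number the vertices of each separator by the paths they lie on.

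By Fact 1, being saturated is a monadic second-order property. By Fact 2, there are $i<j$ for which $G[L_i]$ and $G[L_j]$, with their numbered separators, are equivalent. Put
$$P=G[L_i],\qquad M=G[R_i\cap L_j],\qquad Q=G[R_j],\qquad O=\emptyset .$$
Since $P$ is equivalent to $PM$ and $PMQ=G$, every $PM^nQ$ is saturated. This is (S1). The graph $M$ has a vertex outside its left tuple, so replacing $M$ by $M^{s+1}$ ensures (S3).

There are disjoint $l_k$–$r_k$ paths in $M$. Let $I=\{l_k:l_k=r_k\}$. Suppose some component $J$ of $M-I$ meets none of the paths. The two copies of $J$ in $G_2$ are separated by their common neighbourhood, which lies in $I$. Since $G_2$ is prime, this neighbourhood contains non-adjacent vertices $u,v$, and these are also non-adjacent in $G_1$. Contracting the paths in the second copy of $M$, and its copy of $J$ into $u$, gives $G_1+uv$ as a minor of $G_2$. This contradicts saturation.

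Hence every component of $M-I$ meets a non-trivial path. These paths can be grown into a partition of $M-I$ into connected sets, which gives (S2). ∎

### A.4 Overlapping Copies

Let $Z$ be saturated in $H$. Let $F\in\mathcal C$ be coloured by a homomorphism to $H$, and let $F_Z$ be the subgraph induced by the colours in $Z$. A *copy* of $H$ is a colour-preserving homomorphism $H\to F$, where $H$ is coloured by the identity. It is necessarily an induced embedding. The image of $Z$ is its *interior*. Put $q=1+\omega+\omega^2$.

**Lemma 2** *(a) For every interior $Y$, the neighbourhood in $F_Z$ of each component of $F_Z-Y$ is a clique.*

*(b) If $Y'\ne Y$ is another interior, then $Y'\subseteq J\cup K$ for some component $J$ of $F_Z-Y$ with neighbourhood $K$.*

*(c) There are tags $t:V(F)\to\{1,\dots,q\}$ and a clique $K_Y\subseteq Y$ for each interior $Y$ with the following properties. The sets $Y\setminus K_Y$ are pairwise disjoint. If a vertex $u$ of $F_Z-Y$ has a neighbour in $Y\setminus K_Y$, then $t(u)\notin t(Y)$.*

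*Proof* (a) The component is disjoint from the whole copy. If it had non-adjacent neighbours with colours $u,v$, contracting it would give $H+uv$ as a minor of $F$.

(b) Choose a component $J$ meeting $Y'$. As $F[Y']$ is prime, $Y'\setminus K$ is connected, so it lies in $J$.

(c) We use a decomposition by clique separators, as in [15]. Starting from $F_Z$, repeatedly delete an inclusion-minimal non-empty set whose neighbourhood in the current graph is a clique. Such a set exists because the whole current vertex set qualifies. List the deleted sets in reverse order as $V_1,V_2,\dots$, and let $K_j$ be the neighbourhood of $V_j$ in $V_1\cup\dots\cup V_{j-1}$.

No clique $S$ separates $F[V_j\cup K_j]$. Indeed, some component left by $S$ would avoid the clique $K_j$. Its neighbourhood would lie in $S$, so by minimality it would equal $V_j$. Then $K_j\subseteq S$, and there would be no other component.

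Given $Y$, let $j$ be the last index such that $V_j$ meets $Y$. Since $Y\setminus K_j$ is connected, $Y\subseteq V_j\cup K_j$. If this inclusion were strict, take a component of $F[V_j\cup K_j]-Y$. By (a), its neighbourhood there is a clique $S$, which separates it from $Y\setminus S\neq\emptyset$. This is impossible, so $Y=V_j\cup K_j$. Put $K_Y=K_j$. Distinct interiors have distinct indices, which gives disjointness.

Call $i$ a parent of $j$ if $V_i$ meets $K_j$. Each index has at most $\omega$ parents. In increasing order of $j$, give all of $V_j$ one tag that differs from the tags of its parents and their parents. Tag the vertices outside $F_Z$ arbitrarily. A vertex $u$ of $F_Z-Y$ with a neighbour in $V_j$ lies in some $V_l$ that has $j$ as a parent. Hence $t(u)\notin t(Y)$. ∎

### A.5 The Reduction

Fix a strip. Let $\varphi$ be a 3-CNF formula with variables $1,\dots,m$. We call its disjunctions *constraints*. A constraint $\kappa=((i_r,\varepsilon_r))_{r=1}^3$ is satisfied by $w\in\{0,1\}^m$ if $w_{i_r}=\varepsilon_r$ for some $r$.

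**Contractions.** Put $H=G_{\omega+2}$ and $Z=Z_{\omega+2}$. For $b=1,\dots,\omega+1$, let *seam* $b$ be the tuple between copies $b$ and $b+1$ of $M$. Let $N_b$ consist of its entries at the indices $k$ with $l_k\ne r_k$. By (S2) and (S3), the sets $N_b$ are non-empty, pairwise disjoint and disjoint from $P$. So $|Z|>\omega$, and for each clique $K$ of $H$ we can fix an index $b(K)$ with $K\cap N_{b(K)}=\emptyset$.

Put $H^+=G_{\omega+3}$ and $Z^+=Z_{\omega+3}$. For each $b$, view $H^+$ as $H$ with one copy of $M$ inserted at seam $b$, and let $z_b$ be the vertex $z$ of that copy. Let $G$ be $H$ with $m$ copies inserted at every seam, and let $z_{b,i}$ be the vertex $z$ of the $i$-th copy at seam $b$. Define three maps:

- $\rho_b:V(H^+)\to V(H)$ contracts the strands of the inserted copy;
- $\pi:V(G)\to V(H)$ contracts the strands of all inserted copies;
- $\pi_{b,i}:V(G)\to V(H^+)$ contracts the strands of all inserted copies except copy $(b,i)$.

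In each case the quotient is exactly the stated graph, since an additional edge would join two seam vertices and contradict (S1). We have $\pi=\rho_b\circ\pi_{b,i}$ and $\pi_{b,i}^{-1}(z_b)=\{z_{b,i}\}$. By (S2), each vertex outside $N_b$ has a single preimage under $\rho_b$, with which we identify it when $b$ is fixed.

**The graph $A_\varphi$.** Replace each $z_{b,i}$ in $G$ by two non-adjacent twins, carrying the bits 0 and 1. Colour each vertex of the resulting graph $A_\varphi$ by itself. The maps $\pi$ and $\pi_{b,i}$ act on these colours by ignoring bits. For $w\in\{0,1\}^m$, let $G^w$ be the copy of $G$ in $A_\varphi$ that uses the bit $w_i$ at every $z_{b,i}$.

Let $F\to A_\varphi$, and let $\sigma$ be $\pi$ or some $\pi_{b,i}$. The minor $F/\sigma$ is obtained by contracting every edge whose end colours have the same image under $\sigma$. We call its vertices *nodes*, regard them as subsets of $V(F)$, and colour them by that image. This colouring is a homomorphism to $H$ or $H^+$. A node of colour $z_b$ in $F/\pi_{b,i}$ is a single vertex and keeps its bit.

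**Fixed duals.** A *state* is either *idle* or a pair $(K,\tau)$, where $K$ is a clique of $H[Z]$ and $\tau:Z\to\{1,\dots,q\}$. A *marking* of $H$ gives each vertex $x$ a tag $t(x)$ and a state. It is *correct* if, for some clique $K$ of $H[Z]$, all vertices of $Z\setminus K$ have the state $(K,t|_Z)$. Regard a marking as a colouring by triples (vertex, tag, state). Let $D$ be a dual, for $\mathcal C$, of the set of incorrect markings of $H$.

For each $b$ and each bit $\varepsilon$, let $H_{b,\varepsilon}$ be $H^+[Z^+]$ coloured by the identity, except that $z_b$ has colour $(z_b,\varepsilon)$. Let $D_{b,\varepsilon}$ be a dual of $\{H_{b,\varepsilon}\}$, over a colour set that includes both $(z_b,0)$ and $(z_b,1)$.

All the forbidden graphs are connected by (S1). None of these duals depends on $\varphi$.

**The graph $B_\varphi$.** A vertex $u$ of $B_\varphi$ consists of a colour $a(u)\in V(A_\varphi)$ and a vertex $d(u)$ of $D$ whose colour has first entry $\pi(a(u))$. The other two entries are the tag and the state of $u$.

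If the state is $(K,\tau)$, we require $\pi(a(u))\in Z\setminus K$. In that case, with $b=b(K)$, the vertex also includes:

- a *message* $(\kappa,e_1,e_2,e_3)$, where $\kappa=((i_r,\varepsilon_r))_r$ is a constraint and $e_r$ is a colour-preserving homomorphism from the clique $K$ to $D_{b,\varepsilon_r}$;
- for $r=1,2,3$, a vertex $f_r(u)$ of $D_{b,\varepsilon_r}$ with colour $\pi_{b,i_r}(a(u))$, together with the bit of $a(u)$ if this colour is $z_b$.

Vertices $u,v$ are adjacent when $a(u)a(v)$ is an edge of $A_\varphi$ and the following conditions hold, also with $u$ and $v$ exchanged.

- (E1) If $\pi(a(u))=\pi(a(v))$, then $d(u)=d(v)$. Otherwise $d(u)$ and $d(v)$ are adjacent.
- (E2) Suppose $u$ has state $(K,\tau)$, the vertex $x=\pi(a(v))$ lies in $Z$, and $v$ has tag $\tau(x)$.
  - If $x\in K$, then each $f_r(u)$ is adjacent to $e_r(x)$, where $e_r$ comes from the message of $u$.
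  - If $x\notin K$, then $v$ has the same state and message as $u$. Moreover, $f_r(u)$ and $f_r(v)$ are equal if $\pi_{b,i_r}(a(u))=\pi_{b,i_r}(a(v))$, and adjacent otherwise.

Apart from $a(u)$ and $\kappa$, every entry ranges over a set of constant size. So $B_\varphi$ has $O(m|\varphi|)$ vertices and is computable in polynomial time.

**Lemma 3** *If $w$ satisfies $\varphi$, then $G^w\not\to B_\varphi$.*

*Proof* Suppose there is a homomorphism. By (E1), $d$ is constant on the fibres of $\pi$ and induces a homomorphism from a marking of $H$ to $D$. Since $H\in\mathcal C$, this marking is correct, say with clique $K$. Put $b=b(K)$.

The set $U=\pi^{-1}(Z\setminus K)$ is connected because $H[Z]$ is prime. The hypothesis of (E2) holds on every edge from $U$ to $\pi^{-1}(Z)$. So all vertices of $U$ carry one message $(\kappa,e_1,e_2,e_3)$.

Choose $r$ with $w_{i_r}=\varepsilon_r$. By (E2), $f_r$ is constant on each fibre of $\pi_{b,i_r}$ within $U$. Together with $e_r$, it defines a homomorphism $H_{b,\varepsilon_r}\to D_{b,\varepsilon_r}$. As $H_{b,\varepsilon_r}\in\mathcal C$, this contradicts Fact 3. ∎

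**Lemma 4** *If $\varphi$ is unsatisfiable, then every coloured $F\in\mathcal C$ with $F\to A_\varphi$ satisfies $F\to B_\varphi$.*

*Proof* Apply Lemma 2(c) to $F/\pi$. For each interior $Y$, give the nodes of $Y\setminus K_Y$ the state $(K,\tau)$, where $K$ is the set of colours of $K_Y$ and $\tau(x)$ is the tag of the node of $Y$ with colour $x$. All other nodes are idle. Every copy of $H$ is now correctly marked, so the marked graph maps to $D$. This defines $d$ on $F$, and (E1) holds.

Fix an interior $Y$, a copy of $H$ with this interior, and $b=b(K)$. Let $F^Y$ be the subgraph of $F$ induced by the union of all nodes of that copy. For each variable $i$, put $F_i=F^Y/\pi_{b,i}$, and let $F_i'$ be the subgraph induced by the colours in $Z^+$. Both graphs belong to $\mathcal C$. A node of the copy whose colour is outside $N_b$ remains one node in $F_i$, and is the only node of its colour there.

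We claim that, ignoring bits, there is at most one colour-preserving homomorphism $H^+[Z^+]\to F_i'$. Every such homomorphism extends to a copy of $H^+$ in $F_i$. Indeed, the edges meeting $O$ lie in $P$, which avoids $N_b$, so the fixed copy of $H$ supplies them. Two different homomorphisms would thus give distinct interiors $Y_1,Y_2$ in $F_i$. By Lemma 2(b), $Y_2\subseteq J\cup K'$, where $J$ is a component of $F_i'-Y_1$ and its neighbourhood $K'$ is a clique.

Each node of $Y$ splits into a connected set of nodes of $F_i'$. If its colour is $x$, this set contains all nodes with colours in $\rho_b^{-1}(x)$. It therefore meets both $Y_1$ and $Y_2$, and so it meets $K'$. There are $|Z|>\omega$ such sets and they are disjoint, whereas $|K'|\le\omega$. This proves the claim.

Let $w_i$ be the bit on the image of $z_b$ under this unique homomorphism, or 0 if there is none. Choose a constraint $\kappa=((i_r,\varepsilon_r))_r$ violated by $w$. Then $H_{b,\varepsilon_r}\not\to F'_{i_r}$, so there are homomorphisms $h_r:F'_{i_r}\to D_{b,\varepsilon_r}$. Let $e_r$ be the restriction of $h_r$ to the nodes of $K_Y$, none of which is split. Give each vertex $u$ in a node of $Y\setminus K_Y$ the message $(\kappa,e_1,e_2,e_3)$, and let $f_r(u)$ be the value of $h_r$ at the node containing $u$.

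Do this for every $Y$. The sets $Y\setminus K_Y$ are disjoint, so the choices do not conflict. Finally, suppose an edge $uv$ satisfies the hypothesis of (E2), with $u$ in a node of $Y\setminus K_Y$. The node of $v$ has its colour in $Z$ and its tag in $t(Y)$, so it belongs to $Y$ by Lemma 2(c). The conclusion of (E2) follows because the $h_r$ are homomorphisms. ∎

*Proof of Proposition 5.* Number the vertices of $A_\varphi$ as $a_1,\dots,a_N$, where $a_1$ is not a twin. Use as variables the vertices of $A_\varphi$ and $B_\varphi$, and new variables $y_1,\dots,y_N$. Let $E$ have a nullary head and the following body atoms:

- $first(y_1)$, and $next(y_c,y_{c+1})$ for $c<N$;
- $edge(u,v)$ for every ordered pair adjacent in $A_\varphi$ or $B_\varphi$;
- $col(v,y_c)$ for every vertex $v$ of colour $a_c$;
- $mark(a_1)$, and $mark(v)$ for every vertex $v$ of $B_\varphi$.

Let $E'$ be $E$ without $mark(a_1)$. Clearly $E'\preceq_{\mathcal C}E$.

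Suppose $w$ satisfies $\varphi$. Form a headless clause $C$ from the edges of $G^w$, the atom $mark(a_1)$, and a separate path of $col$, $next$ and $first$ atoms at each vertex, specifying its colour. Its Gaifman graph is $G$ with pendant paths, which lies in $\mathcal C$. We have $C\preceq_\theta E$. A substitution into $E'$ would preserve colours and send $a_1$ into $B_\varphi$. Since $G^w$ is connected, it would send all of $G^w$ there, contrary to Lemma 3.

Suppose $\varphi$ is unsatisfiable, and let $C\theta\subseteq E$ with $C\in X(\mathcal C)$. The variables sent into $A_\varphi$, with their $edge$ literals, form a coloured graph in $\mathcal C$ that maps to $A_\varphi$. On these variables, replace $\theta$ by the homomorphism to $B_\varphi$ from Lemma 4. This maps $C$ into $E'$.

Thus $E\approx_{\mathcal C}E'$ if and only if $\varphi$ is unsatisfiable. ∎

### A.6 Prisms

*Proof of Proposition 6.* Deleting the two ends of a rung leaves a graph of treewidth 2. So prisms have treewidth at most 4.

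Contracting the edges $u_{2i}u_{2i+1}$ and $v_{2i+1}v_{2i+2}$ of a large even prism gives a large antiprism, which is 4-connected. If $\mathcal P^*$ were finitely generated, such an antiprism would be a spanning subgraph of a member of $\mathcal P^*$ that has a separating clique. A minimal separating clique has at least four vertices, each with a neighbour in every remaining component. Contracting one component gives a $K_5$ minor. This is impossible, since $\mathcal P$ is planar and $\mathcal P^*$ has the same complete graphs. Theorem 1 now gives coNP-hardness.

For the upper bound, let $(C,\theta)$ be a minimal witness for $\mathcal C=\mathcal P^*$, and put $N=|vars(A)|$. Choose a sum $G$ of graphs from $\mathcal P$ that has $\Gamma(C)$ as a spanning subgraph. By adding edges, we may assume that each summand $H$ arises from a prism by contractions alone. Let $\psi$ be the contraction map.

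Suppose $|V(H)|>2N^2$. Then there are more than $N^2$ distinct pairs $(\psi(u_i),\psi(v_i))$. Two of them, with indices $i$ and $j$, have the same image under $\theta$. Identify these two pairs coordinatewise. The resulting graph $H'$ is a minor of the prism with rungs $i$ and $j$ identified. That graph is a clique-sum, along the rung, of two minors of prisms. Hence $H'\in\mathcal P^*$.

The rest of $G$ consists of graphs from $\mathcal P^*$ attached along cliques of $H$. By Lemma 1(b), the identification merges no two vertices of a clique, so these graphs remain attached along cliques of $H'$. The same identification applied to $C$ therefore gives a witness with fewer variables, a contradiction.

So every summand has at most $2N^2$ vertices. By Lemma 1, the algorithm is exact when $\mathcal S$ consists of the members of $\mathcal P$ of at most this size. A rejecting run has polynomially many removals, each justified by a move of polynomial size. For each move we can check in polynomial time that $H\in\mathcal P$. We can also check that no suitable answer exists, since this is a constraint satisfaction problem of treewidth at most 4. Hence $A\not\preceq_{\mathcal P^*}B$ is in NP, and $\mathrm{SafeEq}(\mathcal P)$ is in coNP. ∎
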